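\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\sF}{s_{\mathrm{FDR}}}
\newcommand{\sM}{s_{\mathrm{mFDR}}}
\newcommand{\sBH}{s_{\mathrm{BH}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Monotone False Discovery Rate Control\\ Cannot Learn from High-Dimensional Context}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Contextual online testing rules try to learn, from the stream itself, which hypotheses deserve larger significance levels. The standard guarantee of false discovery rate (FDR) control for these rules requires monotonicity: stronger evidence must never cost a discovery. We prove that in high dimension the two aims are incompatible.

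Suppose that the contexts are well spread in $\mathbb{R}^d$, and that the signals depend on them through an unknown linear score or through a network with an unknown first layer. Unless the number $T$ of hypotheses is exponential in $d$, every monotone procedure that controls the FDR is asymptotically no more powerful than a rule that fixes its thresholds in advance. This holds for online and offline procedures with unlimited computation. The exponential requirement is sharp. For monotone LORD-type rules, the best possible gain over Benjamini--Hochberg is of order $\sqrt{(\log T)/d}$, up to a logarithmic factor in this ratio. Monotonicity is the only obstacle: we give a normal means model in which every monotone alpha-investing rule has power near zero, while a non-monotone one controls the FDR and has power near one as soon as $T\gg d$.
\end{abstract}

\section{Introduction}\label{sec:intro}
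In online multiple testing, hypotheses arrive one at a time and each must be accepted or rejected on arrival. Besides its p-value, a hypothesis often has a \emph{context}, such as a description of the web page in an A/B test or the annotations of a genetic variant. An analyst who knew how the signals depend on the context could move the error budget to where it is most useful. This dependence is rarely known, so one would like to learn it.

\citet{CK} introduced contextual generalized alpha-investing (CGAI) rules for this purpose. They proved that every \emph{monotone} CGAI rule controls the FDR under independence. They also proposed training a neural network on the stream to produce the weights, and left its convergence under a generative model as an open problem. Their rule is monotone when the network is held fixed, but training need not preserve this property. The program therefore rests on a basic question: how much can a monotone rule learn?

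The question is not specific to alpha-investing. Monotonicity says that making p-values smaller never removes a discovery. It is satisfied by the Benjamini--Hochberg (BH) procedure, by LORD and by SAFFRON, and it drives the usual proofs of their validity. It is also a natural promise to make to teams who share an error budget. We show that in high dimension one can have any two of FDR control, monotonicity and learning, but not all three. Our contributions are as follows.

\begin{list}{{\bf (\arabic{enumi})}}{\usecounter{enumi}\setlength{\leftmargin}{20pt}}
\item \textbf{Monotone Procedures Do Not Learn.} We bound, in finite samples, the gain of any monotone FDR-controlling procedure over the best thresholds fixed in advance (Theorem~\ref{thm:fdr}). The bound vanishes with the largest inner product between two normalized contexts. For isotropic contexts it vanishes whenever $\log T=o(d)$. Theorem~\ref{thm:mfdr} gives a faster rate for alpha-investing.

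\item \textbf{Learning Makes Discoveries Revocable.} Both theorems also apply to non-monotone procedures, with one additional term. A procedure that gains a constant amount of power must make a constant fraction of discoveries that smaller p-values would overturn.

\item \textbf{An Exponential Separation.} We give a model in which monotone CGAI rules have power near zero whenever $\log T=o(d)$. A non-monotone CGAI rule with exact FDR control has power near one once $T/d\to\infty$ (Theorem~\ref{thm:sep}).

\item \textbf{A Matching Monotone Rule.} We construct a monotone rule in which each discovery passes its reward to later hypotheses with nearby contexts. When $T=e^{\kappa d}$, its gain over BH is of order $\sqrt\kappa$. No monotone LORD-type rule gains more than $O(\sqrt{\kappa\log(1/\kappa)})$ (Theorem~\ref{thm:sharp}).
\end{list}

The mechanism is simple. In high dimension, the unknown parameter can be tilted so that one given hypothesis goes from promising to unpromising while every other hypothesis barely changes. Adding a few extra signals at random more than compensates for these small changes. A monotone rule that is generous to promising hypotheses must therefore be equally generous to \emph{all} hypotheses in a slightly stronger stream. It has to control the FDR in that stream too.

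\subsection{Related Work}
Alpha-investing is due to \citet{FS} and was generalized by \citet{AR}. FDR control for monotone rules was established by \citet{JM18} and \citet{R17,R18}. For the role of monotonicity offline, see \citet{BR} and the recent discussion by \citet{MIX}. Weights that are fixed in advance \citep{GRW} preserve monotonicity, and our benchmark allows them.

Procedures that learn their weights obtain validity by other means. These include sample splitting \citep{IHW,Xia}, masking \citep{LF}, and asymptotic arguments \citep{GSW}. Our results show that giving up monotonicity is unavoidable for such methods in high dimension. Recent work on regret in online testing \citep{Ao,Gu,Hao} studies the cost of deciding sequentially. We are not aware of an earlier sample complexity lower bound for monotone testing procedures.

Adding a sparse random set in order to dominate a perturbation is the sprinkling method of percolation theory \citep{Gri}. Apparently helpful changes to the data are also known to raise recovery thresholds in community detection \citep{MPW} and to make prediction at a targeted point hard \citep{BHQS}. These are the closest ideas we know of. Our setting has no adversary, and the data come from a well-specified model.

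\subsection{Notation and Organization}
We write $|\cdot|$ for the Euclidean norm, $N$ for a standard normal variable, and $\bar\Phi(z)=\Pr[N>z]$. The CDF of the two-sided p-value $2\bar\Phi(|\mu+N|)$ is denoted $F_\mu$. Its density at $p=2\bar\Phi(z)$ is $e^{-\mu^2/2}\cosh(\mu z)$, so for $\mu>0$ it is strictly concave with infinite slope at zero. Vectors are ordered coordinatewise. Throughout, $0<\alpha\le1/2$.

\paragraph{Organization.} Section~\ref{sec:review} reviews contextual online testing, and Section~\ref{sec:model} describes the model. Section~\ref{sec:power} contains the limits on power. Section~\ref{sec:rules} gives the two constructions. Proofs not in the main text are in the appendices.

\section{Contextual Online FDR Control: A Review}\label{sec:review}
Hypothesis $t\le T$ has an unobserved label $H_t\in\{0,1\}$, with $0$ meaning null, a p-value $P_t\in[0,1]$, and a context $X_t$. A \emph{procedure} maps the p-values, the contexts and an independent random seed to decisions $R_t\in\{0,1\}$. It is online if $R_t$ uses only the seed and the first $t$ pairs $(P_i,X_i)$.

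Let $R(t)$, $V(t)$ and $S(t)$ be the numbers of discoveries, false discoveries and true discoveries up to time $t$. Define
\[
\mathrm{FDP}(t)=\frac{V(t)}{R(t)\vee1},\qquad \mathrm{FDR}(t)=\E[\mathrm{FDP}(t)],\qquad \mathrm{TDR}(t)=\E\Big[\frac{S(t)}{(\sum_{i\le t}H_i)\vee1}\Big].
\]
A procedure \emph{controls the FDR} if $\mathrm{FDR}(T)\le\alpha$ for all fixed contexts and labels, whenever the p-values are independent and the null ones are uniform. It \emph{controls the mFDR} if $\E V(T)\le\alpha(\E R(T)+1)$ under the same conditions.

\paragraph{CGAI Rules.} A CGAI rule sets $R_t=\1\{P_t\le\alpha_t\}$. The level $\alpha_t\in[0,1]$, the penalty $\phi_t\ge0$ and the reward $\psi_t\ge0$ are functions of $R_1,\dots,R_{t-1}$ and $X_1,\dots,X_t$. Starting from wealth $W(0)=w_0\in(0,\alpha)$, they must satisfy
\[
W(t)=W(t-1)-\phi_t+R_t\psi_t,\qquad \phi_t\le W(t-1),\qquad \psi_t\le\min\Big\{\phi_t+b_t,\ \frac{\phi_t}{\alpha_t}+b_t-1\Big\}.
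\]
Here $b_t=\alpha-w_0\1\{R(t-1)=0\}$, and the second term in the minimum is dropped if $\alpha_t=0$. The rule is monotone if $\alpha_t$ is non-decreasing in $R_1,\dots,R_{t-1}$. Every CGAI rule controls the mFDR, and every monotone one controls the FDR \citep[Theorems 1 and 2]{CK}.

We call a CGAI rule \emph{LORD-type} if $\phi_t=\alpha_t$ and $\psi_t\le b_t$. LORD, LORD++ and context-weighted LORD++ use penalties and rewards of this form. Such rules satisfy $\sum_{t\le T}\alpha_t\le\alpha(R(T)\vee1)$.

\begin{Def}[Monotone Procedures and Revocable Discoveries]
Fix the contexts and the seed. A discovery $R_t(\mathbf p)=1$ is \emph{revocable} if $R_t(\mathbf p')=0$ for some $\mathbf p'\le\mathbf p$. A procedure is \emph{monotone} if it never makes a revocable discovery.
\end{Def}

By induction on $t$, a monotone CGAI rule is a monotone procedure. For any procedure, the irrevocable discoveries $R^\circ_t(\mathbf p)=\min_{\mathbf p'\le\mathbf p}R_t(\mathbf p')$ form a monotone procedure.\footnote{If $R_t$ is Borel, then $R_t^\circ$ is universally measurable, which is all we need.} We denote its counts at time $T$ by $R^\circ$, $V^\circ$ and $S^\circ$.

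\section{A Model for Learning from Context}\label{sec:model}
\paragraph{Contexts.} The contexts are arbitrary fixed unit vectors in $\mathbb R^d$, with \emph{coherence}
\[
\rho=\max_{i\ne t}|\ip{X_i}{X_t}|.
\]
Random contexts are handled by conditioning. We call them \emph{isotropic} if they are independent and uniform on the sphere. In that case $\Pr[|\ip{X_i}{X_t}|>x]\le2e^{-dx^2/2}$, and a union bound gives
\begin{equation}\label{eq:coh}
\rho\le\sqrt{6(\log T)/d}\quad\text{with probability at least }1-1/T.
\end{equation}

\paragraph{Mixture Model.} The unknown parameter is a $k\times d$ matrix $\Theta$ of independent standard normal entries. Hypothesis $t$ has the hidden score $Y_t=\Theta X_t\sim\mathcal N(0,I_k)$. Given $\Theta$, the pairs $(H_t,P_t)$ are independent with laws $Q_t(\cdot\mid Y_t)$, and $P_t$ is uniform given $H_t=0$. Let $G_t(p\mid y)$ be the CDF of $P_t$ given $Y_t=y$. Our only assumption is that, for some $L$,
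\begin{equation}\label{eq:lip}
\textbf{Smoothness:}\qquad 1-G_t(p\mid y)\le e^{L|y-y'|}\big(1-G_t(p\mid y')\big)\quad\text{for all }t,p,y,y'.
\end{equation}

The procedure may know every $Q_t$, so that only $\Theta$ has to be learned. The dependence of $Q_t$ on $t$ can encode other covariates, the lengths of the original contexts, or a prior guess of the parameter. Expectations include the average over $\Theta$. An upper bound on power therefore also holds for some fixed $\Theta$.

\begin{example}[Normal Means]\label{ex:normal}
Given $Y_t=y$, let $H_t\sim\mathrm{Bernoulli}(\pi(y))$, and let $P_t\sim F_{\mu(y)}$ if $H_t=1$. If $\pi$ and $\mu$ are Lipschitz and $\pi\le\pi_+<1$, then \eqref{eq:lip} holds with $L=(\mathrm{Lip}(\pi)+\pi_+\mathrm{Lip}(\mu))/(1-\pi_+)$. This covers neural networks with first layer $\Theta$. Constant $\pi$ and linear $\mu$ give the form of model simulated by \citet{CK}.
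\end{example}

\paragraph{Rules that Do Not Learn.} A \emph{fixed rule} rejects hypothesis $t$ with probability $\delta_t(P_t)$, where the functions $\delta_t$ are chosen in advance. Let $\Lambda(r)$ be the largest value of $\E S(T)/T$ among fixed rules with $\E R(T)/T=r$. Write $\eta_t(p)=\Pr[H_t=1\mid P_t=p]$, with $\eta_t(0)=1$. By the Neyman--Pearson lemma,
\begin{equation}\label{eq:np}
\Lambda(r)=\min_{0\le c\le1}\{cr+C(c)\},\qquad C(c)=\frac1T\sum_{t}\E(\eta_t(P_t)-c)_+ .
\end{equation}
Thus $\Lambda$ is continuous, concave and non-decreasing, and $\Lambda(r)\le r$. The corresponding proportion of false discoveries is $q(r)=1-\Lambda(r)/r$, with $q(0)=0$. Our two benchmarks are
\[
\sM=\Lambda(r_*),\quad r_*=\max\{r:q(r)\le\alpha\},\qquad\qquad \sF=\sup\{\E\Lambda(\mathbf r):\E q(\mathbf r)\le\alpha\}.
\]
The supremum is over random $\mathbf r\in[0,1]$. Randomization must be allowed because, for instance, rejecting everything with probability $\alpha$ controls the FDR; see \citet{NW}. If all $Q_t$ are equal and $\eta_t$ is decreasing, the optimal fixed rules use one common p-value threshold and \emph{ignore the context altogether}.

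\paragraph{Strengthened Streams.} For $\eps\ge0$, replace each pair $(H_t,P_t)$ by $(1,0)$ independently with probability $1-e^{-\eps}$. We write $\E_\eps$ for expectation in the resulting stream, so $\E_0$ refers to the original model. Given $\Theta$ and the labels, the p-values are still independent and the null ones are still uniform. FDR or mFDR control therefore holds for every $\eps$. We measure the departure from monotonicity by
\[
\rev=\sup_{\eps\ge0}\ \E_\eps[R(T)-R^\circ]/T,
\]
which is zero for a monotone procedure.

\section{Statistical Power of Monotone Rules}\label{sec:power}
We begin with the comparison on which both theorems of this section rest. Missing details are collected in Appendix~\ref{app:power}.

\begin{lem}[Comparison]\label{lem:comp}
Let $\Psi:[0,1]^T\to[0,1]$ be non-increasing. Fix $t$, and let $\Psi(p,\mathbf P_{-t})$ be its value when $P_t$ is set to $p$. Define $A(p,\eps\mid y)=\E_\eps[\Psi(p,\mathbf P_{-t})\mid Y_t=y]$. Then
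\[
A(p,\eps\mid y)\le A(p,\eps'\mid y')\qquad\text{whenever }\eps'\ge\eps+L\rho|y-y'|.
\]
\end{lem}
\begin{proof}
Write $\Theta=\Theta^\perp+Y_tX_t^\top$, where $\Theta^\perp$ is independent of $Y_t$, and condition on $\Theta^\perp$. If $Y_t=y$, the score of hypothesis $i\neq t$ is $Y_i(y)=\Theta^\perp X_i+\ip{X_t}{X_i}y$. Hence $|Y_i(y)-Y_i(y')|\le\rho|y-y'|$. By \eqref{eq:lip},
\[
e^{-\eps'}\big(1-G_i(x\mid Y_i(y'))\big)\le e^{-\eps}\big(1-G_i(x\mid Y_i(y))\big)\qquad\text{for all }x\in[0,1].
\]
These are the survival functions of $P_i$ under $(\eps',y')$ and $(\eps,y)$. The $P_i$ are conditionally independent, so we can couple the two vectors $\mathbf P_{-t}$ with the first below the second.
\end{proof}

The lemma bounds what a monotone statistic can reveal about one score by its sensitivity to the overall strength of the stream. A bounded monotone function cannot be very sensitive at most strengths. It follows that such a statistic is almost uncorrelated with the part of $H_t$ that $P_t$ does not predict.

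\begin{lem}[Decoupling]\label{lem:dec}
For every $h>0$, every $t$, and every non-increasing $\Psi:[0,1]^T\to[0,1]$,
\[
\Big|\frac1h\int_0^h\E_\eps\big[(H_t-\eta_t(P_t))\Psi(\mathbf P)\big]\,d\eps\Big|\le\frac{L\rho\sqrt k}{h}.
\]
\end{lem}

The bound involves $T$ only through $\rho$. It remains small when the data determine $\Theta$ almost exactly.

\begin{thm}[Power under FDR Control]\label{thm:fdr}
Assume \eqref{eq:lip} and let $\sigma=(1+L\sqrt k)\rho+1/T$. Every procedure that controls the FDR, online or offline, satisfies
\[
\frac{\E_0S(T)}{T}\le\sF+3\sqrt{\frac{3\sqrt\sigma+\rev}{\alpha}}.
\]
In particular, let the contexts be isotropic and let $L,k,\alpha$ be fixed. If $T\to\infty$ and $\log T=o(d)$, then every monotone procedure that controls the FDR has $\E_0S(T)/T\le\sF+o(1)$.
\end{thm}

The mFDR constraint is linear, which allows us to apply Lemma~\ref{lem:comp} repeatedly and obtain a nearly optimal rate. Suppose $r_*<1$, since otherwise a fixed rule already finds every signal. Let $c_*$ be the right derivative of $\Lambda$ at $r_*$, and let $\nu=1-\alpha-c_*$. This margin is positive if $r_*>0$ and $\Lambda$ is strictly concave, because then $c_*<\Lambda(r_*)/r_*=1-\alpha$.

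\begin{thm}[Power of Alpha-Investing]\label{thm:mfdr}
Assume \eqref{eq:lip} and $\nu>0$. Consider any procedure with $\E_\eps V(T)\le\alpha(\E_\eps R(T)+1)$ for all $\eps\ge0$, for example any CGAI rule. For every $\tau\in(0,1)$,
\[
\frac{\E_0S(T)}{T}\le\sM+\frac{8L\rho\big(\sqrt k+\sqrt{2\log(1/\tau)}\big)+2\tau+4\,\rev+3/T}{\alpha\nu^2}.
\]
\end{thm}

\begin{rem}
These results give a negative answer to the monotone version of the convergence problem of \citet{CK}. With isotropic contexts and $\log T=o(d)$, no architecture or training method can learn useful weights while keeping the overall rule monotone. There is no conflict with their FDR theorem or with their simulations, which use $d=10$. Sample splitting escapes the bounds because it is not monotone in the training p-values.
\end{rem}

\begin{rem}
The theorems also constrain procedures that do learn. Suppose that $\rho\to0$ and $T\to\infty$, and that an mFDR-controlling procedure exceeds $\sM$ by $\Delta$. Then $\rev\ge\alpha\nu^2\Delta/4-o(1)$. In the model or one of its strengthenings, a number of discoveries proportional to the gain could each be overturned by stronger evidence.
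\end{rem}

\section{Rules that Learn from Context}\label{sec:rules}
We now show that both hypotheses matter: learning becomes possible if monotonicity is dropped or if $T$ is exponential in $d$. In this section the contexts are isotropic, $k=1$, and all $Q_t$ are given by one instance of Example~\ref{ex:normal}. Proofs are in Appendix~\ref{app:rules}.

\subsection{Dropping Monotonicity}
The following rule is a weighted form of LOND \citep{JM15}. It has one parameter, $y_0$.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{Centroid LOND: set $\alpha_t=\min\{1,\frac\alpha2\,\omega_t(R(t-1)+1)\}$, with weights chosen as follows.
\begin{enumerate}
\item Use $\omega_t=1/(2T)$ until there are $K=\lceil\sqrt{dT}\rceil$ discoveries. Let $\hat u$ be the unit vector in the direction of the sum of their contexts.
\item After that, use $\omega_t=1/(2M)$ for the first $M=\lceil2T\bar\Phi(y_0)\rceil$ hypotheses with $\sqrt d\,\ip{\hat u}{X_t}>y_0$, and $\omega_t=0$ for all others.
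\end{enumerate}}}
\medskip

The rule is not monotone, because an additional discovery can turn $\hat u$ away from a later context.

\begin{thm}[Power Separation]\label{thm:sep}
For every $\xi\in(0,1)$ there are a normal means model and a value $y_0$ such that the following hold whenever $T/d\to\infty$ and $\log T=o(d)$.
\begin{enumerate}
\item[(a)] Every monotone CGAI rule has $\limsup\mathrm{TDR}(T)\le\xi$.
\item[(b)] Every monotone procedure that controls the FDR has $\limsup\mathrm{TDR}(T)\le\alpha+\xi$.
\item[(c)] Centroid LOND is a CGAI rule, controls the FDR at all times, and has $\liminf\mathrm{TDR}(T)\ge1-\xi$.
\end{enumerate}
\end{thm}

The term $\alpha$ in (b) is the power of rejecting everything with probability $\alpha$. Parts (a) and (c) concern rules with the same information and the same wealth constraints.

\subsection{Exponentially Many Hypotheses}
When $T$ is exponential in $d$, every context has many correlated neighbors, and a monotone rule can use them. Fix $\chi$ with $0<|\chi|<1$ and an integer $J$. Call $X_t$ a \emph{neighbor} of $X_i$ if $\ip{X_i}{X_t}/\chi\ge1$, and let $p_\chi$ be the probability of this event.

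\medskip
\noindent\fbox{\parbox{0.97\textwidth}{Neighborhood LORD: use $J$ consecutive batches of size $n=\lfloor T/J\rfloor$, and let $M=\lceil np_\chi+(np_\chi)^{2/3}\rceil$.
\begin{enumerate}
\item In batch 1, set $\alpha_t=\alpha(R(t-1)+1)/(4n)$.
\item Each discovery in batch $j<J$ gives $\alpha/M$ to each of its first $M$ neighbors in batch $j+1$. For $j=1$ it gives half this amount.
\item After batch 1, $\alpha_t$ is the total given to hypothesis $t$, capped at $\alpha$.
\end{enumerate}}}
\medskip

Let $\pi\in(0,1)$ be constant, and let $\mu$ be Lipschitz with values in $[\mu_-,\mu_+]\subset(0,\infty)$. Then $G(a\mid y)=(1-\pi)a+\pi F_{\mu(y)}(a)$. Let $G(a)=\E G(a\mid N)$, and let $a_*$ be the positive solution of $a=\alpha G(a)$. This is the limiting threshold of BH \citep{GW}, for which $S(T)/T$ tends to $\sBH=G(a_*)-(1-\pi)a_*$. Define
\[
\Gamma_1(a)=\E[N\,G(a\mid N)],\qquad\Gamma_2(a)=\E[N\,\partial_aG(a\mid N)],\qquad\Gamma=\Gamma_1(a_*)\Gamma_2(a_*).
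\]
The condition $\Gamma\ne0$ says that the score matters to first order. It holds, for example, if $\mu$ is strictly increasing with values in $[1,2]$ and $\pi\le1/30$.

\begin{thm}[Optimal Monotone Gain]\label{thm:sharp}
In this model suppose that $\Gamma\neq0$. There are $C_1,C_2,\kappa_0>0$ such that the following hold whenever $d\to\infty$ and $(\log T)/d\to\kappa\in(0,\kappa_0)$.
\begin{enumerate}
\item[(a)] Every monotone LORD-type rule has $\limsup\E S(T)/T\le\sBH+C_1\sqrt{\kappa\log(1/\kappa)}$.
\item[(b)] Neighborhood LORD is a monotone LORD-type rule. With $\chi=\mathrm{sign}(\Gamma)\sqrt\kappa$ and $J$ large enough, it has $\liminf\E S(T)/T\ge\sBH+C_2\sqrt\kappa$.
\end{enumerate}
\end{thm}

\section{Conclusion}
A monotone procedure can use weights that it is given, and it can borrow strength from nearby contexts. It cannot generalize across a high-dimensional context space while controlling the FDR, even when the truth is a linear score. Monotonicity can thus raise the number of hypotheses needed for learning from linear to exponential in the dimension.

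Our bounds concern dense parameters and incoherent contexts. They do not rule out monotone learning of a few relevant coordinates or of well-separated clusters. Characterizing the weight classes that monotone procedures can learn remains open, as does the logarithmic factor in Theorem~\ref{thm:sharp}.

\appendix
\section{Missing Details from Sections~\ref{sec:model} and~\ref{sec:power}}\label{app:power}

\paragraph{Smoothness in Example~\ref{ex:normal}.} For $p=2\bar\Phi(z)\in(0,1)$ we have
\[
1-G(p\mid y)=(1-p)\big[1-\pi(y)+\pi(y)f_z(\mu(y))\big],\qquad f_z(\mu)=\frac{\Pr[|\mu+N|\le z]}{\Pr[|N|\le z]}\in[0,1].
\]
Let $\varphi$ be the normal density. The derivative of the numerator of $f_z$ is $\varphi(\mu+z)-\varphi(\mu-z)$, which is at most $\min\{2z\varphi(1),\varphi(0)\}$ in absolute value. The denominator is at least $2z\varphi(1)$ for $z\le1$ and at least $\varphi(0)$ for $z\ge1$. So $f_z$ is 1-Lipschitz. The bracket is at least $1-\pi_+$, and hence its logarithm is $L$-Lipschitz in $y$. The cases $p\in\{0,1\}$ are trivial.

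\begin{proof}[Proof of Lemma~\ref{lem:dec}]
Let $D_t=H_t-\eta_t(P_t)$, which vanishes if pair $t$ has been replaced by $(1,0)$. Given $Y_t$, that pair is independent of $\mathbf P_{-t}$. The quantity to be bounded therefore equals $\E_0[D_t\,a(P_t,Y_t)]$, where
\[
a(p,y)=\frac1h\int_0^he^{-\eps}A(p,\eps\mid y)\,d\eps .
\]
Put $u=L\rho|y-y'|$. By Lemma~\ref{lem:comp}, which also shows that $A$ is non-decreasing in $\eps$,
\[
a(p,y)-a(p,y')\le\frac1h\int_0^h\big[A(p,\eps+u\mid y')-A(p,\eps\mid y')\big]\,d\eps\le\frac uh .
\]
The last step holds because the integral equals $\int_h^{h+u}A-\int_0^uA$ and $0\le A\le1$. Since $\E_0[D_t\mid P_t]=0$, we have $\E_0[D_t\,a(P_t,0)]=0$. Hence $|\E_0[D_t\,a(P_t,Y_t)]|\le L\rho\,\E|Y_t|/h\le L\rho\sqrt k/h$.
\end{proof}

Both lemmas extend to functions $\Psi$ of an independent seed by conditioning on the seed.

\begin{proof}[Proof of Theorem~\ref{thm:fdr}]
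Set $h=\sqrt\sigma$, so that the bound in Lemma~\ref{lem:dec} is at most $h$. In this proof, $\E$ denotes $\E_\eps$ averaged over $\eps$ uniform on $[0,h]$. Fix $\zeta>0$ and define
\[
\hat r=\frac{R^\circ}T,\qquad\hat s=\frac1T\sum_tR^\circ_t\,\eta_t(P_t).
\]

\emph{Step 1: Removing the labels from the power.} Strengthening only lowers p-values and turns nulls into signals, so it cannot decrease $S^\circ$. Lemma~\ref{lem:dec} with $\Psi=R_t^\circ$ gives
\begin{equation}\label{eq:s1}
\E_0S(T)/T\le\rev+\E S^\circ/T\le\rev+h+\E\hat s.
\end{equation}

\emph{Step 2: Removing the labels from the FDR.} Since $V^\circ\le\min\{V(T),R^\circ\}$,
\[
\frac{V^\circ}{R^\circ\vee\zeta T}\le\frac{V^\circ}{R(T)\vee\zeta T}+\frac{R(T)-R^\circ}{\zeta T}\le\mathrm{FDP}(T)+\frac{R(T)-R^\circ}{\zeta T}.
\]
The left side therefore has expectation at most $\alpha+\rev/\zeta$. Next,
\[
\frac{\zeta R_t^\circ}{\hat r\vee\zeta}=R_t^\circ-R_t^\circ\Big(1-\frac{\zeta}{\hat r\vee\zeta}\Big)
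\]
is a difference of two non-increasing functions of the p-values, both with values in $[0,1]$. Applying Lemma~\ref{lem:dec} to each and averaging over $t$ gives
\begin{equation}\label{eq:s2}
\E\Big[\frac{\hat r-\hat s}{\hat r\vee\zeta}\Big]\le\E\Big[\frac{V^\circ}{R^\circ\vee\zeta T}\Big]+\frac{2h}\zeta\le\alpha+\frac{2h+\rev}{\zeta}.
\end{equation}

\emph{Step 3: Comparing with fixed rules.} Let $\hat C(c)=T^{-1}\sum_t(\eta_t(P_t)-c)_+$ and $\Delta=\sup_{0\le c\le1}|\hat C(c)-C(c)|$. For every $c$ we have $\hat s\le c\hat r+\hat C(c)$. By \eqref{eq:np},
\begin{equation}\label{eq:s3}
\hat s\le\Lambda(\hat r)+\Delta.
\end{equation}
We claim that $\E\Delta\le h$. Strengthening changes $\hat C$ by at most the fraction of replaced pairs, whose mean is at most $h/2$. For the original stream we use Gebelein's inequality: if $Y,Y'$ are jointly Gaussian standard vectors with cross-covariance $rI$, then $|\mathrm{Cov}(f(Y),g(Y'))|\le|r|\sqrt{\mathrm{Var}f(Y)\,\mathrm{Var}\,g(Y')}$. Together with conditional independence given $\Theta$, it shows that $Z(c)=T^{-1}\sum_t\1\{\eta_t(P_t)>c\}$ has variance at most $(\rho+1/T)/4\le h^2/4$. Since $\hat C(c)=\int_c^1Z(x)\,dx$, we get $\E_0\Delta\le h/2$. This proves the claim.

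\emph{Step 4: Conclusion.} Let $e_0=3h+\rev$ and $\mathbf r=\hat r\,\1\{\hat r\ge\zeta\}$. By \eqref{eq:s2} and \eqref{eq:s3},
\[
\E q(\mathbf r)\le\E\Big[\frac{\hat r-\Lambda(\hat r)}{\hat r\vee\zeta}\Big]\le\alpha+\frac{e_0}\zeta .
\]
Keep $\mathbf r$ with probability $\alpha/(\alpha+e_0/\zeta)$, and otherwise replace it by $0$. The result is feasible in the definition of $\sF\le1$, so $\E\Lambda(\mathbf r)\le\sF+e_0/(\alpha\zeta)$. Also $\Lambda(\hat r)\le\Lambda(\mathbf r)+\zeta$. With \eqref{eq:s1} and \eqref{eq:s3}, this gives
\[
\E_0S(T)/T\le\sF+e_0+\zeta+e_0/(\alpha\zeta).
\]
Take $\zeta=\sqrt{e_0/\alpha}$. If $e_0\le1$ then $e_0\le\zeta$ and the bound follows. If $e_0>1$ it is trivial. The final assertion of the theorem follows from \eqref{eq:coh}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mfdr}]
Let $A_t$ be the function of Lemma~\ref{lem:comp} for $\Psi=R^\circ_t$, and let $\bar A_t(p,\eps)=\E A_t(p,\eps\mid Y_t)$. Define
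\[
s(\eps)=\frac1T\sum_t\E_0[H_tA_t(P_t,\eps\mid Y_t)],\qquad v(\eps)=\frac1T\sum_t\E_0[(1-H_t)A_t(P_t,\eps\mid Y_t)].
\]
Define $\bar s(\eps)$ and $\bar v(\eps)$ in the same way, with $\bar A_t(P_t,\eps)$ in place of $A_t$. Put $\beta=\alpha/(1-\alpha)\le1$ and $\lambda=c_*/(1-c_*)$. We derive three relations among these quantities and then iterate them.

\emph{Error control.} We have $\E_\eps V^\circ=Te^{-\eps}v(\eps)$ and $\E_\eps S^\circ\le T(e^{-\eps}s(\eps)+1-e^{-\eps})$. The hypothesis gives
\[
\E_\eps V^\circ\le\E_\eps V(T)\le\beta(\E_\eps S(T)+1)\le\beta(\E_\eps S^\circ+T\,\rev+1).
\]
For $\eps\le1$ we have $e^\eps-1\le2\eps$ and $e^\eps\le3$, so
\begin{equation}\label{eq:m1}
v(\eps)\le\beta s(\eps)+2\eps+3(\rev+1/T).
\end{equation}
For $\eps>1$ this holds trivially, since $v\le1$.

\emph{Fixed rules.} The functions $\bar A_t(\cdot,\eps)$ form a fixed rule. By concavity, $\bar s\le\Lambda(\bar s+\bar v)\le\sM+c_*(\bar s+\bar v-r_*)$. Since $r_*=(1+\beta)\sM$, this rearranges to
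\begin{equation}\label{eq:m2}
\bar s(\eps)-\sM\le\lambda\big(\bar v(\eps)-\beta\sM\big).
\end{equation}

\emph{Comparison.} Let $B=\sqrt k+\sqrt{2\log(1/\tau)}$, so that $\Pr[|Y_t|>B]\le\tau$ by Gaussian concentration. Let $u=2L\rho B$. By Lemma~\ref{lem:comp}, $A_t(p,\eps\mid y)\le A_t(p,\eps+u\mid y')$ whenever $|y|,|y'|\le B$. Averaging over one of the two scores shows that, for $|y|\le B$,
\[
A_t(p,\eps\mid y)\le\bar A_t(p,\eps+u)+\tau,\qquad\bar A_t(p,\eps)\le A_t(p,\eps+u\mid y)+\tau.
\]
Therefore
\begin{equation}\label{eq:m3}
s(\eps)\le\bar s(\eps+u)+2\tau,\qquad\bar v(\eps)\le v(\eps+u)+2\tau.
\end{equation}

\emph{Iteration.} Let $D(\eps)=s(\eps)-\sM$ and $\gamma=\lambda\beta$. Note that $1+\lambda\le1/\alpha$ and $1-\gamma=\nu/((1-c_*)(1-\alpha))\ge\nu$. Apply, in order, the first part of \eqref{eq:m3}, then \eqref{eq:m2}, the second part of \eqref{eq:m3}, and \eqref{eq:m1}. This gives
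\[
D(\eps)\le\gamma D(\eps+2u)+\frac{2(\eps+2u)+2\tau+3(\rev+1/T)}{\alpha}.
\]
Since $D$ is bounded and $\gamma<1$, iterating from $\eps=0$ yields
\[
D(0)\le\frac1\alpha\sum_{j\ge0}\gamma^j\big[4(j+1)u+2\tau+3(\rev+1/T)\big]\le\frac{4u+2\tau+3(\rev+1/T)}{\alpha\nu^2}.
\]
The theorem follows because $\E_0S(T)/T\le s(0)+\rev$.
\end{proof}

\section{Missing Details from Section~\ref{sec:rules}}\label{app:rules}
When analyzing the two rules, we condition on $\Theta=\theta^\top$. Since $|\theta|^2/d\to1$ in probability, it suffices to treat deterministic sequences with this limit. The triples $(H_t,P_t,X_t)$ are then i.i.d., and $Y_t$ converges in law to $N$ with bounded second moments.

For $\mu>0$ define $I_\mu(a)=\int_0^a dp/F_\mu(p)$. After the substitution $p=2\bar\Phi(z)$, the integrand is $O(ze^{-\mu z})$ as $z\to\infty$, so $I_\mu$ is finite. By dominated convergence, $I_\mu(a)\to0$ as $a\to0$, and $I_\mu(a)\to a$ as $\mu\to\infty$.

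\begin{lem}[Start-up Time]\label{lem:start}
Let $g,w>0$ and $0<a\le1$. Suppose that, after some stopping time, the conditional probability of a discovery at step $t$ is at least $wF_\mu(g(R(t-1)+1))$ as long as $g(R(t-1)+1)\le a$. Then the expected number of further steps with $g(R(t-1)+1)\le a$ is at most $I_\mu(a)/(wg)$.
\end{lem}
\begin{proof}
The expected number of such steps with $R(t-1)+1=j$ is at most $1/(wF_\mu(gj))$. Sum over $1\le j\le a/g$, and use that $1/F_\mu$ is decreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Let $a=\alpha\xi/256$. Choose a constant $\mu$ so large that $I_\mu(a)\le2a$ and $F_\mu(a)\ge1-\xi/2$. For large $y_0$, set
\[
\pi(y)=\tfrac12\min\{1,\,y_0(y-y_0)_+\},\qquad\bar\pi=\E\pi(N).
\]
This is an instance of Example~\ref{ex:normal}. As $y_0\to\infty$, we have $\bar\pi\to0$ and $\bar\Phi(y_0+1/y_0)/\bar\Phi(y_0)\to1/e$. We may therefore assume $\bar\pi\ge\bar\Phi(y_0)/8$. The fraction of signals converges to $\bar\pi$ in probability, so $\mathrm{TDR}(T)=\E S(T)/(\bar\pi T)+o(1)$.

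\emph{Parts (a) and (b).} The optimal fixed rules use a common threshold $x$. They have $\Lambda=\bar\pi F_\mu(x)$ and $q\ge1-\bar\pi/x$. Fix $x_0>0$ with $F_\mu(x_0)\le\xi/2$. Take $y_0$ so large that $1-\bar\pi/x_0>\alpha$ and $\alpha/(1-\bar\pi/x_0)\le\alpha+\xi/2$.

The threshold defining $\sM$ is then below $x_0$. Any random threshold feasible for $\sF$ exceeds $x_0$ with probability at most $\alpha+\xi/2$. Hence $\sM\le\xi\bar\pi$ and $\sF\le(\alpha+\xi)\bar\pi$. The function $\Lambda$ does not depend on $T$ and is strictly concave, and $0<r_*<1$, so $\nu>0$. Both parts now follow from \eqref{eq:coh} and Theorems~\ref{thm:fdr} and~\ref{thm:mfdr}, letting $\tau\to0$ last.

\emph{Part (c), validity.} By construction $\sum_t\omega_t\le1$, and so $\sum_{i\le t}\alpha_i\le\frac\alpha2(R(t-1)+1)$. The rule is therefore CGAI, with $w_0=\psi_t=\alpha/2$ and $\phi_t=\alpha_t$. FDR control follows from the usual argument for LOND. For any stopping time $t_1\le T$,
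\begin{equation}\label{eq:lond}
\E\,\mathrm{FDP}(t_1)\le\E\sum_{t\le t_1}\frac{(1-H_t)R_t}{R(t-1)+1}\le\frac\alpha2\,\E\sum_{t\le t_1}\omega_t\le\frac\alpha2 .
\end{equation}

\emph{Part (c), learning.} Let $t_1\le T$ be the end of the first phase. Apply Lemma~\ref{lem:start} with $g=\alpha/(4T)$, $w=\bar\pi/2$ and upper limit $gK\to0$. This gives $\E t_1=o(T)$. By \eqref{eq:lond}, all but $o_P(K)$ of the first $K$ discoveries are signals.

These discoveries are determined by the p-values alone. Given all labels and p-values, the contexts are independent, and the law of each depends only on its label. Let $u=\theta/|\theta|$. By symmetry, $\E[X_t\mid H_t=j]=e_ju/\sqrt d$, where $e_0$ is bounded and $e_1\to\E[N\pi(N)]/\bar\pi>0$. The sum of the $K$ contexts thus has conditional mean $(e_1+o_P(1))Ku/\sqrt d$. Its total variance is at most $K$, which is $o(K^2/d)$ because $K/d\to\infty$. Hence $|\hat u-u|\to0$ in probability.

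\emph{Part (c), testing.} The triples after $t_1$ are fresh. Given $\hat u$, the difference $\sqrt d\ip{\hat u}{X_t}-Y_t$ has second moment $|\sqrt d\,\hat u-\theta|^2/d=o_P(1)$. So a hypothesis passes the condition $\sqrt d\ip{\hat u}{X_t}>y_0$ with probability $\bar\Phi(y_0)+o_P(1)$. Because $\pi$ vanishes on $(-\infty,y_0]$, it passes and is a signal with probability $\bar\pi+o_P(1)$. In particular, the quota $M$ is reached with probability $o(1)$, and we may ignore it.

Apply Lemma~\ref{lem:start} with $g=\alpha/(4M)$. The expected time until the level of passing hypotheses exceeds $a$ is at most
\[
(1+o_P(1))\frac{4MI_\mu(a)}{\alpha\bar\pi}\le(1+o_P(1))\frac{128\,aT}{\alpha}=(1+o_P(1))\frac{\xi T}2 .
\]
Each later step yields a true discovery with probability at least $\bar\pi F_\mu(a)-o_P(1)$. Therefore $\liminf\mathrm{TDR}(T)\ge(1-\xi/2)^2\ge1-\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
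\emph{Part (a).} Since $\pi$ is constant, a LORD-type rule satisfies
\[
\E_\eps V(T)\le(1-\pi)\,\E_\eps\sum_t\alpha_t\le(1-\pi)\alpha(\E_\eps R(T)+1).
\]
Apply Theorem~\ref{thm:mfdr} at level $(1-\pi)\alpha$. A common threshold $x$ is feasible at this level exactly when $x\le\alpha G(x)$, so the benchmark is $\sBH$. Strict concavity gives $\nu>0$. The claim follows from \eqref{eq:coh} with $\tau=\kappa$.

\emph{Part (b), validity.} For fixed contexts, each level is a capped affine function of the earlier decisions with non-negative coefficients. The rule is therefore monotone. If batch 1 has made $r$ discoveries so far, its levels up to and including the next one sum to at most $\alpha(r+1)/4\le\alpha(r\vee1)/2$. Each of its discoveries gives away at most $\alpha/2$, and each later discovery gives away at most $\alpha$. So the wealth constraints hold with $w_0=\alpha/2$, $\phi_t=\alpha_t$ and $\psi_t=b_t$.

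\emph{The first batch.} Take $\kappa_0\le1/2$. The inner product of two contexts has density proportional to $(1-x^2)^{(d-3)/2}$. Hence $p_\chi=(1-\kappa)^{d/2+o(d)}$, and $np_\chi$ grows exponentially in $d$. By the Chernoff and union bounds, with probability $1-o(1)$ no hypothesis has more than $M$ neighbors in the next batch. We may therefore ignore the quota.

Fix $\zeta>0$. Let $\mathcal E$ be the event that the level exceeds $a_0$ by step $\lfloor n/2\rfloor$. Apply Lemma~\ref{lem:start} with $g=\alpha/(4n)$, $w=\pi$ and $\mu_-$. By Markov's inequality, $\Pr[\mathcal E]\ge1-\zeta$ for some $a_0\in(0,1)$ that does not depend on $J$.

\emph{Later batches.} Define continuous functions $a_j:\mathbb R\to(0,\alpha]$ by
\[
a_2\equiv\frac{\alpha a_0}4,\qquad h_j(y)=G(a_j(y)\mid y),\qquad a_{j+1}(y)=\alpha\,\E h_j\big(\chi y+\sqrt{1-\chi^2}\,N\big).
\]
We claim that for $2\le j\le J$, uniformly over $t$ in batch $j$,
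\begin{equation}\label{eq:fluid}
\E\big[\1_{\mathcal E}\,(a_j(Y_t)-\alpha_t)_+\big]\to0.
\end{equation}
On $\mathcal E$, every p-value below $a_0$ in the second half of batch 1 is rejected. Whatever the context, such a p-value has probability at least $a_0$. Since $np_\chi\to\infty$ and $M\sim np_\chi$, the case $j=2$ follows from the law of large numbers.

Assume \eqref{eq:fluid} for $j$. For $i$ in batch $j$, let $\tilde R_i=\1\{P_i\le a_j(Y_i)\}$. The functions $G(\cdot\mid y)$ are equicontinuous, so $\E[\1_{\mathcal E}(\tilde R_i-R_i)_+]\to0$. Let $t$ be in batch $j+1$. Its context is independent of the past and is a neighbor of each $X_i$ with probability $p_\chi$. Replacing every $R_i$ by $\tilde R_i$ therefore raises the total given to $t$ by at most $o(1)$ in mean on $\mathcal E$.

After this replacement and given $X_t$, the total is $\alpha/M$ times a binomial variable. Its variance is at most $1/M$, and its mean is
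\[
(\alpha np_\chi/M)\,\E[h_j(Y_i)\mid X_t,\ X_t\text{ is a neighbor of }X_i].
\]
Under this conditioning, $X_i=\chi'X_t+\sqrt{1-\chi'^2}\,U$, where $\chi'\to\chi$ in probability and $U$ is a uniform unit vector orthogonal to $X_t$. The variable $\ip\theta U$ is asymptotically standard normal, so the mean is $a_{j+1}(Y_t)+o_P(1)$. The cap at $\alpha$ is harmless because $a_{j+1}\le\alpha$. This proves \eqref{eq:fluid}.

Let $m_j=\E a_j(N)$. By \eqref{eq:fluid}, a step in batch $j$ yields a true discovery with probability at least $s_j-\zeta-o(1)$, where
\[
s_j=\E h_j(N)-(1-\pi)m_j=m_{j+1}/\alpha-(1-\pi)m_j .
\]

\emph{The recursion.} Let $G_-(a)=(1-\pi)a+\pi F_{\mu_-}(a)$, and let $a_-\le a_*$ be the positive fixed point of $\alpha G_-$. Since $G(\cdot\mid y)\ge G_-$, the function $a_j$ takes values in $[a_-/2,\alpha]$ for all large $j$. On this interval the first two derivatives of $G(\cdot\mid y)$ are bounded uniformly in $y$. The constants in the $O(\cdot)$ terms below depend only on $\alpha$ and the model.

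For $0\le h\le1$, the Hermite expansion gives, in $L^2$ of the standard normal law,
\[
\E h\big(\chi y+\sqrt{1-\chi^2}\,N\big)=\E h(N)+\chi\,\E[Nh(N)]\,y+O(\chi^2).
\]
Thus $a_j=m_j+O(|\chi|)$ in $L^2$. It follows that $a_{j+1}(y)=m_{j+1}+\alpha\chi\Gamma_1(m_j)y+O(\chi^2)$ in $L^2$. A second-order Taylor expansion of $G(\cdot\mid y)$ at $m_{j+1}$ now gives
\begin{equation}\label{eq:rec}
m_{j+2}=\alpha G(m_{j+1})+\alpha^2\chi\,\Gamma_1(m_j)\Gamma_2(m_{j+1})+O(\chi^2).
\end{equation}
For $m\in[a_-/2,\alpha]$, concavity shows that the slope of $\alpha G$ between $m$ and $a_*$ is at most its slope between $a_-/2$ and $a_*$. The latter is less than one. So \eqref{eq:rec} first gives $m_j=a_*+O(|\chi|)$ for large $j$. Linearizing \eqref{eq:rec} at $a_*$ then gives, for large $j$,
\[
m_j=a_*+\frac{\alpha^2|\Gamma|\sqrt\kappa}{1-\alpha G'(a_*)}+O(\kappa),\qquad
s_j=\sBH+\Big(\frac1\alpha-1+\pi\Big)\frac{\alpha^2|\Gamma|\sqrt\kappa}{1-\alpha G'(a_*)}+O(\kappa).
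\]
Denote the coefficient of $\sqrt\kappa$ in $s_j$ by $4C_2>0$. Choose $\kappa_0$ so that the $O(\kappa)$ term is at most $C_2\sqrt\kappa$, and set $\zeta=C_2\sqrt\kappa$. Finally, choose $J$ so large that the batches before these estimates apply make up a fraction at most $C_2\sqrt\kappa$ of the stream. Averaging over the batches proves (b).
\end{proof}

\paragraph{An Instance with $\Gamma\neq0$.} Let $\mu$ be strictly increasing with values in $[1,2]$, and let $\pi\le1/30$. From $a_*\le\alpha(a_*+\pi)$ we get $a_*\le1/30$, so $a_*=2\bar\Phi(z)$ with $z>2.1$. The density $e^{-\mu^2/2}\cosh(\mu z)$ has logarithmic derivative $z\tanh(\mu z)-\mu>0$ for $\mu\in[1,2]$. Both $G(a_*\mid y)$ and $\partial_aG(a_*\mid y)$ are therefore strictly increasing in $y$, and $\Gamma>0$.

\end{document}
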